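# Holes around the delta peaks in the spectral density of large random trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The limiting spectral distribution of the adjacency matrix of a uniform random labeled tree has a delta peak at every eigenvalue of a finite tree. Golinelli conjectured that the continuous part vanishes at each peak. We prove this at 0, where the mass within distance $\varepsilon$, peak excluded, is $\exp(-\Theta(1/\varepsilon))$. We disprove it at all peaks of an open dense set containing $\{|\lambda|\ge4.71\}$: there the local density of the continuous part is infinite. The continuous part is Hölder continuous on no interval, but it gives mass at most $C\exp(-c\log^{1/6}(1/\varepsilon))$ to any interval of length $\varepsilon$. The peaks which require a tree on at least $d$ nodes have total height at most $C\exp(-cd^{1/3})$, and the $s$-th powers of the heights are summable exactly when $s>1/2$. Finally, the averaged distribution function converges uniformly at the optimal rate $1/n$.

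## 1 Introduction

A quantum particle hopping on a sparse random graph can be trapped on a finite pattern of nodes. Such states produce delta peaks in the spectral density, and a depletion of the other states near a peak was predicted long ago [Kirkpatrick and Eggarter, 1972]. The uniform random labeled tree is a simple connected graph on which to study both effects.

For this model, [Golinelli, 2003] showed that every eigenvalue of a finite tree carries a peak. His simulations led him to a finer picture. The rest of the spectrum should have a density which is continuous and zero at every peak, and discontinuous almost everywhere. The heights should decay exponentially with the size of the smallest tree producing the peak. The distribution function should converge as $1/n$.

Convergence to a limit, including that of the heights, has since been proved [Bordenave and Lelarge, 2010; Bhamidi, Evans and Sen, 2012]. The peaks are the totally real algebraic integers [Salez, 2015], and [Salez, 2020] gives a general formula for the atoms of unimodular trees. A continuous part exists for unimodular trees with at least two ends [Bordenave, Sen and Virág, 2017], but the limit tree here has only one. The general regularity estimates are logarithmic [Veselić, 2005; Bordenave, 2026]. For Erdős–Rényi graphs of mean degree below $e$, the mass near 0, peak excluded, is $o(\varepsilon)$ [Coste and Salez, 2021]. To our knowledge, the finer picture has remained conjectural.

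We show that the hole at 0 exists and is exponentially deep, but that the peaks with a hole form a bounded, nowhere dense set. We also bound the modulus of continuity from both sides, prove a stretched exponential decay of the heights, and prove the rate $1/n$.

The lower bounds adapt an idea of Halperin for the Anderson–Bernoulli chain (see [Simon and Taylor, 1985]): a fairly likely pattern can fix an eigenvalue with exponential precision. To make this happen at a prescribed peak, we combine a theorem of [Salez, 2015] with the Hasse–Minkowski theorem. The upper bounds rest on an elementary estimate for resonant paths, uniform in the energy.

Sect. 2 gives the definitions and the theorems, and Sect. 3 the estimate on resonances. Sect. 4 treats the convergence and the mass of small intervals. Sect. 5 treats the holes and the statistics of the peaks. Two algebraic arguments are left to the appendices.

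## 2 Definitions and generalities

### 2.1 Trees and their spectra

Our trees are finite, or consist of finite trees attached to a ray. The adjacency operator $A$ is then a bounded perturbation of a direct sum of finite matrices, hence self-adjoint. We write $\nu_v$ for its spectral measure at the node $v$, and $G(z)=(z-A)^{-1}$.

For a tree $R$ with root $r$, put $g_R=G_{rr}$. The *branches* $R_i$ of $R$ are the components of $R-r$, rooted at the children of $r$. The Schur formula gives
$$1/g_R(z)=z-\sum_i g_{R_i}(z).\tag{1}$$
If $R$ is finite, $g_R$ is an odd rational function with simple real poles and positive residues. These *poles of $R$* are the eigenvalues having an eigenvector which is non-zero at $r$. By (1), $g_R(\lambda)=0$ exactly when some branch has a pole at $\lambda$.

Let $\mathcal T$ be the Galton–Watson tree with Poisson(1) offspring, and put
$$w(R)=\mathbb P(\mathcal T\cong R)=e^{-|R|}/|\mathrm{Aut}\,R|,\qquad p(\lambda)=\mathbb P(\lambda\text{ is a pole of }\mathcal T).$$
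The *graft* $Q\circ R$ is the rooted tree $Q$ with $R$ added as a new branch. It satisfies
$$1/g_{Q\circ R}=1/g_Q-g_R,\qquad w(Q\circ R)\ge w(Q)w(R)/|Q|.\tag{2}$$
Moreover $w(Q\circ R)=w(Q)w(R)$ when $|R|\ge|Q|$.

The *skeleton tree* $\mathcal S$ is a ray $o=s_0,s_1,\dots$ with an independent copy of $\mathcal T$ rooted at each $s_k$. Let $\mathcal S_k$ consist of $s_0,\dots,s_k$ and their trees, rooted at $s_k$. For $\Phi\ge0$, the many-to-one formula reads
$$\mathbb E\sum_{v\in\mathcal T\text{ at depth }k}\Phi(\mathcal T,v)=\mathbb E\,\Phi(\mathcal S_k,o).\tag{3}$$

Let $T_n$ be the uniform labeled tree on $n$ nodes, and $\mu_n$ its averaged eigenvalue distribution. Seen from a uniform node $v$, $T_n$ converges locally to $\mathcal S$ [Grimmett, 1980]. If $T_n$ is rooted uniformly, the subtree of descendants of $v$ converges in law to $\mathcal T$ [Aldous, 1991]. Finally, $\mu_n$ converges weakly to $\mu=\mathbb E\nu_o$, computed in $\mathcal S$ [Bordenave and Lelarge, 2010].

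The *peaks* are the atoms of $\mu$. They form the dense set $\Sigma$ of eigenvalues of finite trees. The *order* $d(\lambda)$ of a peak is the least size of a tree with eigenvalue $\lambda$. The restriction $\mu_c$ of $\mu$ to $\mathbb R\setminus\Sigma$ is its continuous part.

### 2.2 Results

Put $I_\varepsilon(\lambda)=[\lambda-\varepsilon,\lambda+\varepsilon]\setminus\{\lambda\}$ and $L=\log(1/\varepsilon)$. A peak $\lambda$ *has a hole* if $\mu_c(I_\varepsilon(\lambda))=o(\varepsilon)$. Golinelli's conjecture implies that every peak has one. The positive constants $c,C$ may change from line to line. They are absolute unless a dependence is indicated.

**Theorem 1 (holes).**

(a) *For all small $\varepsilon$,* $\;e^{-C/\varepsilon}\le\mu_c(I_\varepsilon(0))\le\mu(I_\varepsilon(0))\le e^{-c/\varepsilon}$.

(b) *For every peak $\lambda\ne0$ there are $0<a(\lambda)\le b(\lambda)<\infty$ such that, for $\varepsilon<\varepsilon_0(\lambda)$,*
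$$\varepsilon^{b(\lambda)}\le\mu_c(I_\varepsilon(\lambda))\le\mu(I_\varepsilon(\lambda))\le\varepsilon^{a(\lambda)}.$$

(c) *The exponents can be chosen so that $b(\lambda)\to0$ when $|\lambda|\to\infty$, and when $\lambda$ tends to any given peak through other peaks. They can also be chosen so that $b(\lambda)<1$ for $|\lambda|\ge4.71$ and for $0<|\lambda|\le0.049$.*

Thus $\mu_c(I_\varepsilon(\lambda))/\varepsilon\to\infty$ at every peak of an open dense set, and this set contains a punctured neighborhood of each peak.

**Theorem 2 (regularity).**

(a) *For every interval $J$ of length at most $\varepsilon\le1/2$, there is a real $\lambda$ with $\mu(J\setminus\{\lambda\})\le C\exp(-cL^{1/6})$. In particular $\mu_c(J)$ obeys this bound.*

(b) *For every non-empty open interval $I$ and $\varepsilon<\varepsilon_0(I)$, some interval $J\subset I$ of length at most $\varepsilon$ has $\mu_c(J)\ge\exp(-C_IL^{1/2})$.*

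By (b) and Hölder's inequality, on no interval does $\mu_c$ have a density in $L^q$ with $q>1$. If $\mu_c$ has a density, it is unbounded on every interval, hence continuous nowhere.

**Theorem 3 (heights).** *For $d\ge1$ and $0<\delta\le1/2$,*
$$\sum_{d(\lambda)\ge d}\mu(\{\lambda\})\le Ce^{-cd^{1/3}},\qquad\#\{\lambda:\mu(\{\lambda\})\ge\delta\}\le C\delta^{-1/2}\log^{3/2}(1/\delta).$$
*The series $\sum_{\lambda\in\Sigma}\mu(\{\lambda\})^s$ converges if and only if $s>1/2$.*

**Theorem 4 (finite size).** *We have $\sup_x|\mu_n((-\infty,x])-\mu((-\infty,x])|\le C/n$, and the order $1/n$ is optimal.*

## 3 Resonant edges

For $\operatorname{Im}z>0$, an edge is *$z$-resonant* if $|G_{vv}(z)|>1$ for at least one of its ends $v$. For real $\lambda$, it is *$\lambda$-resonant* if $\nu_v(\{\lambda\})>0$ for at least one of its ends.

### 3.1 Paths

**Lemma 5.** *Attach independent rooted trees $X_0,\dots,X_h$ to the nodes of a path $v_0,\dots,v_h$, the root of $X_j$ being $v_j$. Suppose that all but at most two of them are distributed as $\mathcal T$. For every $z$ with $\operatorname{Im}z\ge0$, the probability that all edges of the path are $z$-resonant is at most $Ce^{-ch}$.*

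*Proof.* A $\lambda$-resonant edge is $(\lambda+i\varepsilon)$-resonant for all small $\varepsilon$. By Fatou's lemma we may therefore assume $\operatorname{Im}z>0$. Put $V_j=1/g_{X_j}(z)$ and
$$\alpha_0=V_0,\quad\alpha_j=V_j-1/\alpha_{j-1},\qquad\beta_h=V_h,\quad\beta_j=V_j-1/\beta_{j+1}.$$
The diagonal entries of $G$ at $v_j$ and $v_{j+1}$ are $1/(\alpha_j-1/\beta_{j+1})$ and $1/(\beta_{j+1}-1/\alpha_j)$. So if the edge $v_jv_{j+1}$ is resonant, then
$$|\alpha_j|<2\quad\text{or}\quad|\beta_{j+1}|<2.\tag{4}$$

A star with $\ell$ leaves, rooted at its center, has $1/g=z-\ell/z$. Take $\ell_*=0$ if $|z|\ge10$ and $\ell_*=200$ otherwise. Then $U=z-\ell_*/z$ satisfies $|U|\ge\max(10,|z|)$.

Cut the path into blocks of four nodes, and discard the blocks containing an exceptional tree. Using extra coin tosses, we can declare the remaining blocks *active* independently, with an absolute probability $q>0$, so that the following holds. Conditionally on being active, a block carries stars with $\ell,\ell_*,\ell_*,\ell'$ leaves, where $\ell,\ell'$ are independent and uniform in $\{0,1,2\}$. This is possible because each of these nine configurations has probability bounded below.

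Condition on the set of active blocks and on all trees outside them. Let $v_{j-1},\dots,v_{j+2}$ be an active block. If $|\alpha_j|<2$, then $\alpha_{j-1}=1/(U-\alpha_j)$ satisfies
$$|\alpha_{j-1}-1/U|<\frac2{|U|(|U|-2)}\le\frac1{4|z|}.$$
Given the earlier blocks, the three possible values of $\alpha_{j-1}$ are at least $1/|z|$ apart. So $|\alpha_j|<2$ has conditional probability at most $1/3$. In the same way, $|\beta_{j+1}|<2$ has probability at most $1/3$ given the later blocks.

Suppose there are $k$ active blocks and the path is resonant. One of the two alternatives in (4) then occurs in at least $k/2$ of them. Apply the Azuma–Hoeffding inequality from left to right for the first alternative, and from right to left for the second. The probability is at most $2e^{-k/18}$. Finally, $k$ is binomial with parameter $q$ and at least $h/4-3$ trials. ∎

### 3.2 Clusters

Let $K_z$ be the set of nodes joined to the root by $z$-resonant edges. Given a finite rooted tree $Q$, call a node $v$ *plugged* if its removal leaves a component isomorphic to $Q$, rooted at the neighbor of $v$. An edge is *blocked* if both its ends are plugged. Let $D$ be the set of nodes joined to the root by unblocked edges. For a set $K$, we write $\bar K$ for $K$ together with its neighbors.

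**Lemma 6.**

(i) *In $\mathcal T$ and in $\mathcal S$, $\mathbb P(|\bar K_z|>m)\le Ce^{-cm^{1/3}}$ whenever $\operatorname{Im}z\ge0$.*

(ii) *In $\mathcal S$, $\mathbb P(|\bar D|>m)\le C_Qe^{-c_Qm}$.*

*Proof.* (i) A path of length $h$ from $o$ in $\mathcal S$ follows the ray for $i\le h$ steps and then descends. By (3) and Lemma 5, the expected number of resonant paths of length $h$ from the root is at most $C(h+1)e^{-ch}$, in either tree. If there is none, $\bar K_z$ lies in the ball $B_h$ of radius $h$.

Put $t=1/(4(h+1)^2)$ and, in $\mathcal T$, $u_k=\log\mathbb Ee^{t|B_k|}$. Then $u_0=t$ and $u_{k+1}=t+e^{u_k}-1$. Induction, with $e^u\le1+u+u^2$ on $[0,1]$, gives $u_k\le2(k+1)t$ for $k\le h$. The ball of $\mathcal S$ is covered by $h+1$ independent balls of $\mathcal T$. Hence $\mathbb P(|B_h|>m)\le2e^{-tm}$ in both trees. Take $h=\lceil m^{1/3}\rceil$.

(ii) Let $k$ be the height of $Q$ plus 3. Explore $\mathcal T$ as follows, starting with the root active. From an active node $v$, reveal $k$ generations. Activate the nodes of the last one, unless the revealed piece shows that they all lie beyond a blocked edge.

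With positive probability, this exception discards a non-empty generation. For example, $v$ may have two branches, namely $Q$ and a tree whose branches are $Q$ and a long path. So the active nodes form a subcritical branching process. The size of one piece has an exponential moment by the proof of (i). The total number of revealed nodes therefore has one too, and these nodes include $\bar D$.

In $\mathcal S$, the index of the first blocked edge of the ray has an exponential tail. For small $\eta>0$, the probability that $\lceil\eta m\rceil+2$ independent explorations reveal more than $m$ nodes is exponentially small in $m$. These two bounds give (ii). ∎

## 4 Spectral density of large random trees

### 4.1 Finite size effects

*Proof of Theorem 4.* By right continuity, it is enough to treat a continuity point $x$ of $\mu$. Put
$$a_n=n\big(\mu_n((-\infty,x])-\mu((-\infty,x])\big),\qquad a_0=0.$$
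Then $|a_n|\le n$ and $a_n=o(n)$. We use a discrete form of the three-point decomposition of [Aldous, 1994].

Mark three independent uniform nodes $u_1,u_2,u_3$ of $T_n$, with median $u$. For $i=2,3$, if $u_i\ne u$, delete the first edge of the path from $u$ to $u_i$. This is a bijection onto triples of doubly marked trees partitioning the labels, of which the last two may be empty. There are $k^k$ doubly marked trees on $k$ labels. So, with $\omega_k=k^ke^{-k}/k!$ and $\omega_0=1$, the three sizes have law
$$\omega_{k_1}\omega_{k_2}\omega_{k_3}/(n\omega_n),\qquad k_1\ge1,\quad k_1+k_2+k_3=n.$$
Given the sizes, the three trees are uniform.

Deleting an edge changes the number of eigenvalues in $(-\infty,x]$ by at most one. Setting $b_k=\omega_ka_k$ and $\sigma_j=\sum_{i=0}^j\omega_i\omega_{j-i}$, we obtain
$$nb_n=\sum_{k=1}^nb_k(3\sigma_{n-k}-2\omega_{n-k})+O(\sqrt n).$$
Cauchy's identity gives $\sigma_j=e^{-j}\sum_{i\le j}j^i/i!$. Ramanujan's expansion of this sum [Flajolet et al., 1995] is $\sigma_j=\frac12+(\frac23+O(1/j))\,\omega_j$. Hence
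$$3\sigma_j-2\omega_j=\tfrac32+O((j+1)^{-3/2}).$$
Since $|b_k|\le\sqrt k$, the partial sums $Y_n=b_1+\dots+b_n$ satisfy
$$n(Y_n-Y_{n-1})=nb_n=\tfrac32Y_n+O(\sqrt n).$$
With $\gamma_n=\Gamma(n+1)/\Gamma(n-\frac12)\sim n^{3/2}$, this reads $Y_n/\gamma_n-Y_{n-1}/\gamma_{n-1}=O(n^{-2})$. Since $a_n=o(n)$, we have $Y_n/\gamma_n\to0$. Summing from $n+1$ to infinity gives $Y_n=O(\sqrt n)$. Then $b_n=O(n^{-1/2})$ and $a_n=O(1)$, with absolute constants.

For optimality, Corollary 2 of [Bauer and Golinelli, 2000] shows that $n(\mu_n(\{0\})-\mu(\{0\}))$ has the non-zero limit $x_*^2(x_*+2)/(x_*+1)^3$, where $x_*=e^{-x_*}$. ∎

We shall need the following expression for the heights, in the spirit of [Bauer and Golinelli, 2000; Salez, 2020]:
$$\mu(\{\lambda\})=p(\lambda)-1+e^{-p(\lambda)}\in\big[\,p(\lambda)^2/3,\;p(\lambda)^2/2\,\big].\tag{5}$$
Indeed, the characteristic polynomial of a rooted tree is the product of $1/g$ over the subtrees of descendants of its nodes. The multiplicity of $\lambda$ is thus the number of these subtrees with $g(\lambda)=\infty$, minus the number with $g(\lambda)=0$. For $\mathcal T$, the two events have probabilities $p$ and $1-e^{-p}$. Theorem 4 allows the passage to the limit.

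### 4.2 Upper bounds on small intervals

The next lemma is proved in Appendix A.

**Lemma 7.** *Let $\lambda$ be a peak, $R$ a tree on at most $m$ nodes, and $M$ a matrix formed by some columns of $A_R-\lambda$. Every non-zero singular value of $M$ is at least $e^{-d(\lambda)m}$.*

In particular, two distinct peaks of order at most $m$ are at least $e^{-m^2}$ apart.

*Proof of Theorem 2(a).* We may take $\varepsilon$ small and $J=[x-\varepsilon,x+\varepsilon]$. Let $m=\lfloor\sqrt L/4\rfloor$, so that $e^{-m^2}\ge\varepsilon^{1/16}$. At most one peak of order at most $m$ lies within $\varepsilon^{1/8}$ of $x$. Call it $\lambda$, and take $\lambda=x$ if there is none. In $\mathcal S$, put $z=x+i\varepsilon$ and $K=K_z$. We claim that
$$|\bar K|\le m\quad\Longrightarrow\quad\nu_o(J\setminus\{\lambda\})\le\varepsilon^{1/2}.\tag{6}$$

Suppose not, and let $\psi$ be the normalization of $1_{J\setminus\{\lambda\}}(A)e_o$. Then $\psi(o)>\varepsilon^{1/4}$ and $\|(A-x)\psi\|\le\varepsilon$. At every node $v$,
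$$|\psi(v)|^2\le\nu_v(J)\le2\varepsilon|G_{vv}(z)|.$$
So $|\psi|\le\sqrt{2\varepsilon}$ at both ends of each of the at most $m$ edges leaving $K$. The vector $\phi=\psi1_K$ therefore satisfies
$$\|(A-x)\phi\|\le\varepsilon+2m\sqrt{2\varepsilon}\le\varepsilon^{1/8}\|\phi\|.$$
It follows that the finite tree $K$ has an eigenvalue within $\varepsilon^{1/8}$ of $x$. This eigenvalue must be $\lambda$. Hence $\lambda$ is a peak of order at most $m$, and $\|(A-\lambda)\phi\|\le2\varepsilon^{1/8}\|\phi\|$.

Let $M$ consist of the columns of $A_{\bar K}-\lambda$ indexed by $K$. It is the restriction of $A-\lambda$ to vectors supported in $K$. Its kernel consists of $\lambda$-eigenvectors of $A$ supported in $K$. These are orthogonal to $\psi$, hence to $\phi$. Lemma 7 now gives $\|(A-\lambda)\phi\|\ge\varepsilon^{1/16}\|\phi\|$, a contradiction.

By (6) and Lemma 6(i), $\mu(J\setminus\{\lambda\})\le\varepsilon^{1/2}+Ce^{-cm^{1/3}}$. ∎

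*Proof of the upper bound in Theorem 1(b).* Take $x=\lambda$ and $m=\lfloor L/(16d(\lambda))\rfloor$. The same argument proves (6), the step identifying $\lambda$ being unnecessary.

Choose $Q$ with a pole at $\lambda$, of residue $\rho$. By (1), every plugged node $v$ has $\operatorname{Im}(1/G_{vv}(\lambda+i\varepsilon))\ge\rho/\varepsilon$. For $\varepsilon\le\rho$, blocked edges are therefore not resonant, and $K\subset D$. Lemma 6(ii) gives $\mu(I_\varepsilon(\lambda))\le\varepsilon^{1/2}+C_Qe^{-c_Qm}$, which is at most a positive power of $\varepsilon$. ∎

### 4.3 Delta peaks and continuous distribution

An eigenvector of a branch which is small at the root of that branch creates spectral mass near its eigenvalue. We show that little of this mass goes to the peaks, provided the interval concerned has small total mass.

**Lemma 8.** *Let $x$ be a pole of a finite tree $R$ with root $r$. Let $\phi$ be the normalized projection of $e_r$ on the $x$-eigenspace, and $J=[x-2\phi(r),x+2\phi(r)]$. Then*
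$$\mu_c(J)\ge w(R)\big(\tfrac34-C\sqrt{\mu(J)}\big).$$

*Proof.* Let $\mathbb E_R$ denote expectation given $\mathcal S_0\cong R$, and put $B=J\setminus\Sigma$. The events $\{\mathcal S_k\cong R\}$ are disjoint, so (3) gives
$$\mu_c(J)\ge\sum_k\mathbb E[\nu_o(B);\mathcal S_k\cong R]=w(R)\,\mathbb E_R\sum_{v\in R}\nu_v(B)\ge w(R)\,\mathbb E_R\|1_B(A)\phi\|^2.$$
Since $(A-x)\phi=\phi(r)e_{s_1}$, Chebyshev's inequality gives $\|1_J(A)\phi\|^2\ge3/4$. It remains to prove
$$\sum_{\lambda\in J\cap\Sigma}\mathbb E_R\|1_{\{\lambda\}}(A)\phi\|^2\le C\sqrt{\mu(J)}.\tag{7}$$

Fix a peak $\lambda$. Let $N_k$ be the space of $\lambda$-eigenvectors of $\mathcal S_k$ vanishing at $s_k$. Extended by zero, they are eigenvectors of $A$. We have $N_k\subset N_{k+1}$ and $\phi\perp N_0$.

The $\lambda$-eigenspace of $\mathcal S_k$ is the orthogonal sum $N_k\oplus\mathbb R\xi_k$. Here $\xi_k$ is the normalized projection of $e_{s_k}$ on that eigenspace, or 0 if the projection vanishes. Put $q_k(\lambda)=\langle\phi,\xi_k\rangle^2$, so that $\sum_\lambda q_k(\lambda)\le1$.

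By Lemma 5, almost surely some edge $s_js_{j+1}$ is not $\lambda$-resonant. Every $\lambda$-eigenvector of $A$ then restricts on $\mathcal S_j$ to an element of $N_j$. So $1_{\{\lambda\}}(A)\phi$ is the projection of $\phi$ on $N_j$. Its squared norm is the sum over $k$ of the squared norms of the projections of $\phi$ on $N_{k+1}\ominus N_k$.

A unit vector of $N_{k+1}\ominus N_k$ restricts on $\mathcal S_k$ to $t\xi_k$ with $|t|\le1$. If this restriction is non-zero, it is non-zero at $s_k$. The eigenvalue equation at $s_{k+1}$ then forces another branch at $s_{k+1}$ to have a pole at $\lambda$. This last event is independent of $\mathcal S_k$ and has probability at most $p(\lambda)$. Hence
$$\mathbb E_R\|1_{\{\lambda\}}(A)\phi\|^2\le p(\lambda)\sum_{k\ge0}\mathbb E_Rq_k(\lambda).$$

Suppose that $\xi_k$ vanishes at both ends of an edge $s_js_{j+1}$ with $j<k$. Its restriction to $\mathcal S_j$ lies in $N_j\subset N_k$, so it is orthogonal to $\xi_k$ and must be zero. Then $q_k(\lambda)=0$. Lemma 5, applied in $\mathcal S_k$, therefore gives $\mathbb E_Rq_k(\lambda)\le Ce^{-ck}$, uniformly in $R$ and $\lambda$.

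It follows that $\sum_\lambda(\mathbb E_Rq_k(\lambda))^2\le Ce^{-ck}$. By (5), $\sum_{\lambda\in J}p(\lambda)^2\le3\mu(J)$. The Cauchy–Schwarz inequality, followed by summation over $k$, proves (7). ∎

**Proposition 9.** *Fix a peak $\lambda$. There are $C,\varepsilon_0>0$, depending on $\lambda$, with the following property. Let $R$ be a finite rooted tree with a pole in $I_\varepsilon(\lambda)$, where $\varepsilon\le\varepsilon_0$. For every $k\ge2$, there is an interval $J\subset I_{2\varepsilon}(\lambda)$ of length at most $(C\varepsilon)^k$ with $\mu_c(J)\ge C^{-k}w(R)$.*

*Proof.* Fix $Q_0$ with a pole at $\lambda$, and let $Q$ have $Q_0$ as its only branch. The function $V(x)=1/g_Q(x)=x-g_{Q_0}(x)$ has a simple pole at $\lambda$. Put $R_0=R$ and $R_j=Q\circ R_{j-1}$, and let $r_j$ be the root of $R_j$.

The function $1/g_{R_j}=V-g_{R_{j-1}}$ increases from $-\infty$ to $+\infty$ between consecutive poles. So $R_j$ has a pole strictly between $\lambda$ and any other pole of $R_{j-1}$. By induction, $R_k$ has a pole $x$ with $0<\delta=|x-\lambda|\le\varepsilon$.

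Let $\phi$ and $J$ be as in Lemma 8 for $R_k$ and $x$. For small $\varepsilon_0$, the number $x$ is not an eigenvalue of $Q_0$, and $|V(x)|-1\ge1/(C\delta)\ge1$. Eliminating the copies of $Q_0$ from the eigenvalue equation gives
$$V(x)\phi(r_j)=\phi(r_{j-1})+\phi(r_{j+1})\qquad(1\le j\le k),$$
with the convention $\phi(r_{k+1})=0$. Downward induction yields $|\phi(r_{j-1})|\ge(|V(x)|-1)|\phi(r_j)|$. Hence $\phi(r_k)\le(C\delta)^k$.

As $k\ge2$, the length of $J$ is at most $\delta$ when $\varepsilon_0$ is small. Thus $J\subset I_{2\varepsilon}(\lambda)$. The $\mu$-mass of this punctured interval tends to 0 with $\varepsilon$. Lemma 8 and (2) give $\mu_c(J)\ge w(R_k)/2\ge C^{-k}w(R)$. ∎

## 5 Delta peaks in the spectral density

### 5.1 Existence and absence of holes

We now build fairly likely trees with a pole very close to a given peak. We use the following result, which is Eq. (5) of [Salez, 2015] in our notation.

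> Let $\lambda\ne0$ be a totally real algebraic integer and $F=\mathbb Q(\lambda^2)$. For every $a\in F$, there is a finite rooted tree $Q_a$ with $1/g_{Q_a}(\lambda)=\lambda a$.

**Proposition 10.** *Let $\lambda\neq0$ be a peak. Let $Q$ be a finite rooted tree such that $V=1/g_Q(\lambda)$ satisfies $2<|V|<\infty$, and put*
$$b_Q(\lambda)=\frac{3\log(1/w(Q))}{2\operatorname{arcosh}(|V|/2)}.$$
*For every $b>b_Q(\lambda)$ and all sufficiently small $\varepsilon$, some tree $R$ with $w(R)\ge\varepsilon^b$ has a pole in $I_\varepsilon(\lambda)$.*

*Proof.* Constants in this proof may depend on $\lambda$ and $Q$. Put $y_R=g_R(\lambda)/\lambda\in F\cup\{\infty\}$.

*Step 1: grafts realize $SL_2(F)$.* By (2),
$$y_{Q_a\circ R}=f_a(y_R),\qquad f_a(y)=\frac1{\lambda^2(a-y)}.$$
We have $f_0(f_a(y))=y-a$ and $f_0(f_0(y)+a)=y/(1-a\lambda^2y)$. Compositions of the $f_a$ thus include all upper and lower unipotent Möbius maps over $F$, and these generate $SL_2(F)$. So each $h\in SL_2(F)$ is realized by a fixed sequence of grafts $R\mapsto h[R]$, with
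$$y_{h[R]}=h(y_R),\qquad w(h[R])\ge c_h\,w(R).$$

*Step 2: a cheap map which is hyperbolic in every embedding.* Grafting on $Q$ acts on $y$ by the matrix
$$W=\begin{pmatrix}0&1/\lambda\\-\lambda&V\end{pmatrix}.$$
Since $V\in\lambda F$, the matrix $M=W^2$ lies in $SL_2(F)$. It has $M_{21}=-\lambda V\ne0$, and its eigenvalues are $\Lambda^{\pm2}$ with $\log\Lambda=\operatorname{arcosh}(|V|/2)$.

We have $(M^N)_{21}=u_N(\operatorname{tr}M)M_{21}$, where $u_N$ is the polynomial with $u_N(2\cos\theta)=\sin(N\theta)/\sin\theta$. Every embedding $\iota$ of $F$ is real. If $|\iota\operatorname{tr}M|\ge2$, then $|u_N(\iota\operatorname{tr}M)|\ge1$. Each other embedding defines an angle $\theta$, and for infinitely many $N$ all the angles $(N-1)\theta$ are close to 0 modulo $2\pi$. For such $N$,
$$|u_N(\iota\operatorname{tr}M)|\ge\tfrac12\ \text{ for all }\iota,\qquad u_N(\operatorname{tr}M)\ge\Lambda^{2N-2}.$$

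Fix a positive integer $t_0$ with $t_0|\iota M_{21}|>8$ for all $\iota$, and consider
$$H=\begin{pmatrix}1&t\\0&1\end{pmatrix}M^N,\qquad\operatorname{tr}H=\operatorname{tr}M^N+t(M^N)_{21}.$$
For each $\iota$, at most one $t\in t_0\mathbb Z$ gives $|\iota\operatorname{tr}H|<\frac12t_0|\iota(M^N)_{21}|$. So some $t\in\{0,t_0,\dots,[F:\mathbb Q]t_0\}$ avoids this for every $\iota$. For that $t$, we have $|\iota\operatorname{tr}H|>2$ for all $\iota$, and the spectral radius of $H$ is at least $\kappa=\Lambda^{2N-2}$.

Realize $H$ by $2N$ grafts on $Q$ followed by the translation. Since $t$ lies in a fixed finite set,
$$w(H[R])\ge c_1w(Q)^{2N}w(R)\qquad\text{for }|R|\ge|Q|,$$
where $c_1\in(0,1]$ does not depend on $N$. From now on $N$ is fixed, and the other constants may depend on it.

Since $H_{21}\ne0$, the fixed points of $H$ are $s\pm\sqrt\Delta$ with $s\in F$ and
$$\Delta=\frac{(\operatorname{tr}H)^2-4}{4H_{21}^2}\in F.$$
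This number is positive in every embedding. Choose the sign of the square root so that $\xi=s+\sqrt\Delta$ is the attracting fixed point.

Infinitely many values $y_R$ occur, so we can pick $R_0$ with $|R_0|\ge|Q|$ and $y_{R_0}$ not fixed by $H$. Put $R_n=H[R_{n-1}]$ and $y_n=y_{R_n}$. For large $n$,
$$0<|y_n-\xi|\le C\kappa^{-2n}.$$

*Step 3: removal of the square root.* We claim that there are $k\le3$ maps $h_1,\dots,h_k\in SL_2(F)$, finite at $\xi$, with
$$a:=h_1(\xi)+\dots+h_k(\xi)\in F.$$
If $\xi\in F$, take the identity alone. Otherwise, consider the quadratic form $\sum_{i=1}^3(X_i^2-\Delta Z_i^2)$. It has more than four variables and is indefinite in every embedding. By the Hasse–Minkowski theorem, it has a non-trivial zero over $F$ [O'Meara, 1963, §§63, 66].

Drop the pairs with $X_i=Z_i=0$. The remaining numbers $n_i=X_i^2-\Delta Z_i^2$ are non-zero and sum to zero. Choose $\tilde h_i\in SL_2(F)$ with bottom row $(Z_i/n_i,\,X_i/n_i)$. The coefficient of $\sqrt\Delta$ in $\tilde h_i(\sqrt\Delta)$ is
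$$\big((X_i/n_i)^2-\Delta(Z_i/n_i)^2\big)^{-1}=n_i.$$
So the maps $h_i(y)=\tilde h_i(y-s)$ prove the claim.

*Step 4: the tree.* Let $R_n^*$ be $Q_a$ with $h_1[R_n],\dots,h_k[R_n]$ added as branches. Then
$$1/g_{R_n^*}(\lambda)=\lambda\sum_i\big(h_i(\xi)-h_i(y_n)\big).$$
Each $h_i$ has a positive derivative at $\xi$. For large $n$, the right side is therefore non-zero and $O(\kappa^{-2n})$. So $\lambda$ is not a pole of $R_n^*$. On the other hand, $|g_R(\lambda)|$ is at most the inverse distance from $\lambda$ to the poles of $R$. Hence $R_n^*$ has a pole in $I_{C\kappa^{-2n}}(\lambda)$. Moreover,
$$w(R_n^*)\ge c\,w(R_n)^3\ge c'\big(c_1w(Q)^{2N}\big)^{3n}.$$

Take the least $n$ with $C\kappa^{-2n}\le\varepsilon$. Then $w(R_n^*)\ge c\,\varepsilon^{b_N}$, where
$$b_N=\frac{3\big(2N\log(1/w(Q))+\log(1/c_1)\big)}{2(2N-2)\log\Lambda}.$$
Since $b_N\to b_Q(\lambda)$, it suffices to have fixed $N$ large enough. ∎

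*Proof of Theorem 1.* The upper bound in (b) was proved in Sect. 4.2. The upper bound in (a) is proved in Appendix B.

For the lower bound in (a), root the path on $2j$ nodes at one end. It has $w=e^{-2j}$ and a pole at $2\sin(\pi/(4j+2))\le2/j$. Apply Proposition 9 with $\lambda=0$, $k=2$ and $j=\lceil4/\varepsilon\rceil$.

For $\lambda\ne0$, Proposition 10 and Proposition 9 with $k=2$ give
$$\mu_c(I_\varepsilon(\lambda))\ge\varepsilon^b\qquad\text{for every }b>\inf_Qb_Q(\lambda)\text{ and all small }\varepsilon.$$
Admissible trees $Q$ exist, for instance $Q_a$ with $a$ a large integer. This proves (b). For (c), take $b(\lambda)$ slightly above the infimum and use three choices of $Q$.

- A single node has $V=\lambda$ and $w=e^{-1}$. Then $b_Q(\lambda)\to0$ as $|\lambda|\to\infty$, and $b_Q(\lambda)<1$ for $|\lambda|>2\cosh(3/2)=4.704\dots$
- A single edge has $V=\lambda-1/\lambda$ and $w=e^{-2}$. Then $b_Q(\lambda)<1$ when $|V|>2\cosh3=20.13\dots$, which holds for $0<|\lambda|\le0.049$.
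- Given a peak $\lambda_0$, let $Q$ have a single branch, with a pole at $\lambda_0$. As $\lambda\to\lambda_0$, we have $|V|\to\infty$, so $b_Q(\lambda)\to0$. ∎

*Proof of Theorem 2(b).* Fix a non-zero peak $\lambda\in I$. By Proposition 10, there is $b$ such that, for all large $k$, some tree with $w\ge e^{-bk}$ has a pole in $I_{e^{-k}}(\lambda)$. Apply Proposition 9 with this same $k$. It gives an interval $J\subset I$ of length at most $(Ce^{-k})^k\le e^{-k^2/2}$, with $\mu_c(J)\ge(Ce^b)^{-k}$. Take $k=\lceil\sqrt{2L}\,\rceil$. ∎

### 5.2 Statistics of the heights

*Proof of Theorem 3.* Fix $\lambda$ and write $p=p(\lambda)$. For $v\in\mathcal T$, let $g_v$ be the value of $g(\lambda)$ for the subtree of descendants of $v$. Form $\mathcal T'$ by deleting every non-root node with $g_v=0$, together with its descendants.

The branches with $g(\lambda)=0$ form a Poisson family of mean $1-e^{-p}\le p$, independent of the other branches. Allowing such a family at each node of $R$, induction on $R$ gives
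$$\mathbb P(\mathcal T'\cong R)\le e^{p|R|}w(R).\tag{8}$$

Suppose that $\lambda$ is a pole of $\mathcal T$. Every non-root node of $\mathcal T'$ then has $g_v\notin\{0,\infty\}$, since $g_v=\infty$ would give its parent the value 0. Define $\psi=1$ at the root and $\psi(v)=g_v\,\psi(\text{parent of }v)$. By (1), this is a nowhere vanishing $\lambda$-eigenvector of $\mathcal T'$.

It extends to an eigenvector of $\mathcal T$. Indeed, a deleted neighbor $v$ of $\mathcal T'$ has a branch with a pole at $\lambda$. A multiple of an eigenvector of that branch restores the eigenvalue equation at $v$.

Hence $d(\lambda)\le|\mathcal T'|$ and $\mathcal T'\subset K_\lambda$. Lemma 6(i) gives
$$p(\lambda)\le Ce^{-c\,d(\lambda)^{1/3}}.\tag{9}$$

Now suppose $t<p(\lambda)\le2t$ with $t\le1/2$. Choose $m=C\log^3(1/t)$ so that $\mathbb P(|K_\lambda|>m)\le t/2$. By (8),
$$t/2\le e^{2tm}\,\mathbb P\big(|\mathcal T|\le m\text{ and }\lambda\text{ is an eigenvalue of }\mathcal T\big).$$
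The product $tm$ is bounded. Summing over $\lambda$ and using $\mathbb P(|\mathcal T|=k)\le k^{-3/2}$, we find
$$\#\{\lambda:t<p(\lambda)\le2t\}\le Ct^{-1}\,\mathbb E\big[|\mathcal T|;|\mathcal T|\le m\big]\le Ct^{-1}\log^{3/2}(1/t).$$
A dyadic summation and (5) give the counting bound, and convergence of the series for $s>1/2$. In particular $\sum_\lambda p(\lambda)^{3/2}<\infty$. Therefore, by (5) and (9),
$$\sum_{d(\lambda)\ge d}\mu(\{\lambda\})\le C\sup_{d(\lambda)\ge d}p(\lambda)^{1/2}\le Ce^{-cd^{1/3}}.$$

Finally, a tree of height $h$ and root $r$ has at least $h+1$ poles, because $e_r,Ae_r,\dots,A^he_r$ are linearly independent. The height of $\mathcal T$ exceeds $h$ with probability asymptotic to $2/h$, so it has infinite mean. Thus $\sum_\lambda p(\lambda)=\infty$. By (5), the series diverges for $s\le1/2$. ∎

## 6 Conclusion

The picture proposed in [Golinelli, 2003] can now be compared with proved statements.

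- The uniform rate $1/n$ is correct.
- The hole conjecture is true at 0 and false in general. The peaks with a hole form a bounded set which accumulates at no peak. Zero is the only peak whose hole is deeper than every power law.
- If the continuous part has a density, this density is discontinuous everywhere, at the peaks too. The modulus of continuity of $\mu_c$ lies between $\exp(-C\log^{1/2}(1/\varepsilon))$ and $C\exp(-c\log^{1/6}(1/\varepsilon))$.
- The heights decay at least as a stretched exponential of the order, and their summability exponent is exactly $1/2$.

We have not proved the purely exponential decay of the heights suggested by the simulations, nor closed the gap between the exponents $1/6$ and $1/2$. We do not decide whether the dips observed at $\pm1$ and $\pm\sqrt2$ are true holes. Absolute continuity of $\mu_c$ is neither assumed nor studied here.

## Appendix A. Separation of eigenvalues

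We prove Lemma 7 by the usual norm argument for integer matrices (compare [Veselić, 2005]). Let $\sigma$ be a non-zero singular value of $M$, and $P$ the product of the non-zero eigenvalues of $M^TM$. Up to sign, $P$ is a coefficient of the characteristic polynomial of $M^TM$. It is thus a non-zero element of $\mathbb Z[\lambda]$.

Each conjugate $\lambda'$ of $\lambda$ is real. Let $M'$ and $P'$ be the conjugates of $M$ and $P$. Since $\operatorname{tr}M'^TM'\le m(2+\lambda'^2)$, the arithmetic–geometric mean inequality gives
$$|P'|\le\det(1+M'^TM')\le(3+\lambda'^2)^m.$$
In the same way, $P/\sigma^2\le(3+\lambda^2)^m$.

The conjugates of $\lambda$ are eigenvalues of one tree on $d=d(\lambda)$ nodes. The squares of its eigenvalues sum to less than $2d$, so $\prod_{\lambda'}(3+\lambda'^2)\le5^d$. The norm of $P$ is a non-zero integer. Hence $1\le\sigma^2\,5^{dm}$, and $\sigma\ge e^{-dm}$. ∎

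## Appendix B. The hole at zero

We prove the upper bound in Theorem 1(a). In Sect. 3.2, take $Q$ to be a single node, so that the plugged nodes are the neighbors of leaves. Write $D(u)$ for the set $D$ when the root is $u$.

For $n\ge3$, choose a maximum matching of $T_n$ in which every plugged node is matched to a leaf. Any maximum matching can be modified to have this property. Let $U$ be the set of matched nodes, and $A_U$ the corresponding principal submatrix.

We use two classical facts. The rank of $A$ is $|U|$. The matrix $A_U$ is invertible, and $(A_U^{-1})_{uv}=\pm1$ if the path from $u$ to $v$ is alternating and begins and ends with matching edges; otherwise this entry is 0 [Godsil, 1985].

Such an alternating path contains the matching edge of each of its nodes. If it uses a blocked edge, it therefore consists of that edge and the two matching edges leading to leaves. It follows that row $u$ of $A_U^{-1}$ has at most $|\bar D(u)|$ non-zero entries.

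The principal submatrix of $A_U^{-1}$ on the nodes with $|\bar D(u)|\le m$ thus has norm at most $m$. By interlacing, $A_U^{-1}$ has at most $\#\{u:|\bar D(u)|>m\}$ eigenvalues larger than $m$.

Both $A$ and $A_U$ have exactly $|U|/2$ positive eigenvalues. By interlacing again, $A$ has no more eigenvalues in $(0,1/m)$ than $A_U$. So, for a uniform node $u$,
$$\mu_n((0,1/m))\le\mathbb P(|\bar D(u)|>m).$$
The last event depends only on a ball of bounded radius around $u$. Letting $n\to\infty$ and using Lemma 6(ii), we obtain $\mu((0,1/m))\le Ce^{-cm}$. The symmetry of $\mu$ completes the proof. ∎

## References

- D. Aldous, 1991, *Asymptotic fringe distributions for general families of random trees*, Ann. Appl. Probab. **1**, 228–266.
- D. Aldous, 1994, *Recursive self-similarity for random trees, random triangulations and Brownian excursion*, Ann. Probab. **22**, 527–545.
- M. Bauer and O. Golinelli, 2000, *On the kernel of tree incidence matrices*, J. Integer Sequences **3**, Article 00.1.4.
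- S. Bhamidi, S.N. Evans and A. Sen, 2012, *Spectra of large random trees*, J. Theoret. Probab. **25**, 613–654.
- C. Bordenave, 2026, *Logarithmic regularity of spectral measures on infinite graphs*, arXiv:2606.03006.
- C. Bordenave and M. Lelarge, 2010, *Resolvent of large random graphs*, Random Structures Algorithms **37**, 332–352.
- C. Bordenave, A. Sen and B. Virág, 2017, *Mean quantum percolation*, J. Eur. Math. Soc. **19**, 3679–3707.
- S. Coste and J. Salez, 2021, *Emergence of extended states at zero in the spectrum of sparse random graphs*, Ann. Probab. **49**, arXiv:1809.07587.
- P. Flajolet, P.J. Grabner, P. Kirschenhofer and H. Prodinger, 1995, *On Ramanujan's Q-function*, J. Comput. Appl. Math. **58**, 103–116.
- C.D. Godsil, 1985, *Inverses of trees*, Combinatorica **5**, 33–39.
- O. Golinelli, 2003, *Statistics of delta peaks in the spectral density of large random trees*, arXiv:cond-mat/0301437.
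- G.R. Grimmett, 1980, *Random labelled trees and their branching networks*, J. Austral. Math. Soc. A **30**, 229–237.
- S. Kirkpatrick and T.P. Eggarter, 1972, *Localized states of a binary alloy*, Phys. Rev. B **6**, 3598–3609.
- O.T. O'Meara, 1963, *Introduction to Quadratic Forms*, Springer.
- J. Salez, 2015, *Every totally real algebraic integer is a tree eigenvalue*, J. Combin. Theory B **111**, 249–256; equation numbers refer to arXiv:1302.4423.
- J. Salez, 2020, *Spectral atoms of unimodular random trees*, J. Eur. Math. Soc. **22**, 345–363.
- B. Simon and M. Taylor, 1985, *Harmonic analysis on SL(2,R) and smoothness of the density of states in the one-dimensional Anderson model*, Comm. Math. Phys. **101**, 1–19.
- I. Veselić, 2005, *Spectral analysis of percolation Hamiltonians*, Math. Ann. **331**, 841–865.
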